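\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\bm{X}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\fdr}{\textnormal{FDR}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Knockoff Aggregation with Exact False Discovery Rate Control\\ and Optimal Power for Every Communication Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff aggregation (Su, Qian and Liu, 2015) controls the false discovery rate (FDR) in a meta-analysis of $m$ linear models with $p$ features, using one round of communication and at least $mp$ bits. We extend its finite-sample guarantee to statistics compressed to any bit rate, and to protocols that stop asking about a feature once the evidence is decisive. We then find the exact limiting power that a given number of bits can buy, for orthonormal designs and effects that are weak in each single model. It is the value of a sequential testing problem for Brownian motion with an explicit cost of time. No protocol whose false discovery proportion is asymptotically at most the nominal level exceeds this value, whatever its encoding and number of rounds. We attain the value with a protocol that controls the FDR in finite samples for all designs, signals and noise levels. The same holds for one-shot protocols, with fixed-time tests in place of sequential ones. In the example of Su, Qian and Liu, the optimal cost is an explicit constant times $mp/\log p$.
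\end{abstract}

\section{Introduction}

A consortium that tests many hypotheses across many institutions has two budgets to respect. The false discovery rate (FDR) \cite{BH} must stay below a nominal level, and the institutions can send only so many bits to the coordinating center. Su, Qian and Liu \cite{SQL} showed that the first requirement can be met exactly with short messages. In their \emph{knockoff aggregation}, each of $m$ groups runs the knockoff filter \cite{BC} and reports a sign and a magnitude for each of $p$ features. Their main theorem bounds a weighted FDR in finite samples. It is tied to this message format, which takes at least $mp$ bits in a single round, and it does not address power. In an orthogonal example, they place the number of bits needed by a one-shot protocol between $mp/\log^{2.1}p$ and a multiple of $mp$.

Later work has determined orders of magnitude in related problems. Braverman et al.\ \cite{BGMNW}, building on the direct-sum method of \cite{GMN}, show that detecting a small Gaussian mean $\mu$ takes at least of order $\mu^{-2}$ bits, even with interaction. Acharya et al.\ \cite{ACST} show that interaction saves a logarithmic factor in sparse estimation. Dubey and Huo \cite{DH} study familywise error control for a fixed number of sites and hypotheses, and find that quantizing each $p$-value separately to $b$ bits loses power of order $4^{-b}$. Joint encodings and multiple rounds are outside their scope. For finite-sample FDR control on networks, see \cite{QuTE,Pou}. In information theory, the closest question is the CEO problem, where the classical results give an error exponent for discrete sources \cite{BZV} and the rate for a Gaussian source under squared error \cite{Ooh}. To our knowledge, the best power available at a given FDR level and a given number of bits has not been determined.

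\subsection{Problem Setup and Contributions}

Group $i\in\{1,\ldots,m\}$ observes
\begin{equation}\label{eq:model}
\bm y^i=\X^i\bm\beta^i+\bm z^i,\qquad \bm z^i\sim\N(\bm 0,\sigma_i^2\bm I),
\end{equation}
where $\X^i\in\R^{n_i\times p}$ has full column rank, $n_i\ge 2p$, and the errors are independent across groups. Feature $j$ is a \emph{true null} if $\beta^i_j=0$ for all $i$, and a \emph{false null} otherwise. As in \cite{SQL}, the center may reject hypothesis $j$ with a weight $\omega_j\in[0,1]$. Put
\[
R=\sum_{j=1}^p\omega_j,\qquad V=\sum_{\text{true null } j}\omega_j,\qquad w\fdp=V/R,\qquad w\fdr=\E\,w\fdp,
\]
with $0/0=0$. For weights in $\{0,1\}$ these are the false discovery proportion (FDP) and the FDR. The power is the expectation of $R-V$ divided by the number of false nulls.

Our result has two parts. Theorem~\ref{thm:fdr} proves $w\fdr\le q$ for a family of protocols with lossy messages and feedback. It contains the main theorem of \cite{SQL} as its uncompressed one-round case. Theorem~\ref{thm:opt} gives the exact trade-off between false discoveries, power and bits in an asymptotic setting that includes the example of \cite{SQL}, and shows that finite-sample FDR control costs nothing there. The theorem covers every effect-size distribution with finite variance, and both interactive and one-shot protocols.

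The first theorem combines known devices, which we credit as they appear. The main new step is in the second: every protocol can be simulated by a sequential test for a Brownian motion, and the bits of the protocol pay for the running time of the test at an explicit rate.

\section{Preliminaries}

Logarithms are natural unless a base is shown. Knockoffs for a design $\X$ form a matrix $\widetilde\X$ with $\widetilde\X^\top\widetilde\X=\X^\top\X$ and $\X^\top\widetilde\X=\X^\top\X-\operatorname{diag}(\bm s)$. They exist whenever $n\ge2p$ and $0\preceq\operatorname{diag}(\bm s)\preceq2\X^\top\X$. By comparing each feature with its knockoff, group $i$ obtains magnitudes $W^i_j\ge0$ and signs $\chi^i_j\in\{-1,1\}$, with ties broken by fair coins. Lemma 1 of \cite{BC} and the independence of the groups give the following.

\begin{lemma}\label{lm:signs}
Given all magnitudes and all signs of the false nulls, the signs $\chi^i_j$ of the true nulls are i.i.d.\ uniform on $\{-1,1\}$.
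\end{lemma}

One choice is to take the magnitude and sign of the linear statistic
\begin{equation}\label{eq:linear}
T^i_j=(\X^i_j-\widetilde\X^i_j)^\top\bm y^i/\sqrt{2s_j},
\end{equation}
which is a rescaling of the whitened estimator of \cite{LF}. We take all $s_j=2\lambda_i$, where $\lambda_i$ is the least eigenvalue of $(\X^i)^\top\X^i$. Then $\bm T^i\sim\N(\sqrt{\lambda_i}\bm\beta^i,\sigma_i^2\bm I)$. For an orthonormal design, $\widetilde\X^i=-\X^i$ and $\bm T^i=(\X^i)^\top\bm y^i$.

We compress by channel simulation. The next lemma is due to \cite{HJMR} for finite alphabets and follows from the Poisson functional representation of \cite{LEG} in general.

\begin{lemma}\label{lm:sim}
Suppose a sender and a receiver share an i.i.d.\ sequence from a distribution $\nu_0$ on $\R^d$, and the sender knows a distribution $\nu$ with $D=\KL(\nu\|\nu_0)<\infty$. The sender can select a term of the sequence whose law is exactly $\nu$, and transmit its index in a fixed prefix-free code with expected length at most $D/\log2+2\log_2(1+D)+O(1)$ bits. The $O(1)$ term is an absolute constant.
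\end{lemma}

\section{Aggregating Compressed Knockoffs}\label{sec:agg}

Fix a number of rounds $K$. Group $i$ forms a real array $(A^i_{j,k})_{j\le p,\,k\le K}$ from its magnitudes $W^i_1,\ldots,W^i_p$ and from noise independent of everything else. Its $k$th \emph{view} of feature $j$ is
\[
U^i_{j,k}=\chi^i_jA^i_{j,k},
\]
and we write $\bm U_{j,k}=(U^1_{j,k},\ldots,U^m_{j,k})$. Our main example is the successive refinement of a Gaussian source \cite{EC}:
\begin{equation}\label{eq:views}
U^i_{j,k}=u_kT^i_j+B^i_j(u_k),\qquad 0<u_1<\cdots<u_K,
\end{equation}
where the $B^i_j$ are independent standard Brownian motions. This has the required form, since the processes $\chi^i_jB^i_j$ are again independent Brownian motions, independent of the data. Views may be delivered by Lemma~\ref{lm:sim}, with a fresh shared sequence for each message. This does not change their joint law with the data.

Each feature has a public label $\zeta_j$ and a tie-breaker $\upsilon_j$, all independent and uniform on $[0,1]$. After round $k$ the center computes a real score $d_k(\bm U_{j,1},\ldots,\bm U_{j,k},\zeta_j)$. The measurable functions $d_k$ are arbitrary, except that $d_K$ never vanishes. Feature $j$ \emph{retires} in the first round $\kappa_j$ in which its score is nonzero, and no further views of it are sent. Let $D_j$ be that score. A positive value is evidence against the null.

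To turn this into a $p$-value we use the stagewise ordering of group sequential trials \cite{TRM}. The \emph{outcome} of feature $j$ is the pair $O_j=(\sgn(D_j)/\kappa_j,\,D_j)$, and outcomes are ordered lexicographically. For $\bm g\in\{-1,1\}^m$, let $O_j(\bm g)$ be the outcome obtained when all views of group $i$ are multiplied by $g_i$. Define
\begin{equation}\label{eq:pvalue}
P_j=2^{-m}\Big(\#\{\bm g:O_j(\bm g)>O_j\}+\upsilon_j\,\#\{\bm g:O_j(\bm g)=O_j\}\Big).
\end{equation}
The center does not need the unsent views to compute $P_j$. If the feature would still be active after round $\kappa_j$ under $\bm g$, then $O_j(\bm g)<O_j$ when $D_j>0$, and $O_j(\bm g)>O_j$ when $D_j<0$.

\begin{algorithm}[H]
\caption{Collecting views of the knockoff statistics}\label{alg:collect}
\begin{algorithmic}[1]
\REQUIRE Views $U^i_{j,k}$, score functions $d_1,\ldots,d_K$, and a summary function $\Gamma:\R_+^m\to\R$.
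\STATE For $k=1,\ldots,K$, each group sends its $k$th views of the active features, and the center retires the features with nonzero score.
\STATE Compute $P_j$ by \eqref{eq:pvalue} and set $W_j=\Gamma(|U^1_{j,1}|,\ldots,|U^m_{j,1}|)$.
\end{algorithmic}
\end{algorithm}

If $\kappa_j$ is a function of $\zeta_j$ alone, no feedback is needed and each group can send everything in one message.

\subsection{Controlling the Weighted FDR}

Let $\Omega,\Psi:[0,1]^2\to[0,1]$ be measurable, with positive integrals $\overline\Omega$ and $\overline\Psi$. The function $\Omega$ supplies the weights, and $\Psi$ estimates the number of true nulls. Separating these two roles is an idea from \cite{Sto,LeiF}; see also \cite{LB}.

\begin{algorithm}[H]
\caption{Weighted filter for the output of Algorithm~\ref{alg:collect}}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE $(P_j,\zeta_j,W_j)_{j\le p}$, a level $q\in(0,1)$, and functions $\Omega,\Psi$.
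\STATE Put $\Omega_j=\Omega(P_j,\zeta_j)$ and $\Psi_j=\Psi(P_j,\zeta_j)$. Sort so that $W_{\rho(1)}\ge\cdots\ge W_{\rho(p)}$, breaking ties by index.
\STATE Let $\widehat k$ be the largest $k$, or $0$ if there is none, such that
\[
\overline\Omega\Big(1+\sum_{l\le k}\Psi_{\rho(l)}\Big)\le q\,\overline\Psi\sum_{l\le k}\Omega_{\rho(l)}.
\]
\STATE Set $\omega_{\rho(l)}=\Omega_{\rho(l)}$ for $l\le\widehat k$, and set the other weights to zero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fdr}
For any knockoff statistics, views, score functions and $\Gamma,\Omega,\Psi$, Algorithms~\ref{alg:collect} and~\ref{alg:filter} satisfy
\[
w\fdr\le q
\]
in every instance of \eqref{eq:model}, and more generally whenever the conclusion of Lemma~\ref{lm:signs} holds.
\end{theorem}

To recover Theorem 3.3 of \cite{SQL}, take $K=1$, $A^i_{j,1}=1+W^i_j$ and $d_1=1+\#\{i:U^i_{j,1}>0\}$. Their binomial $p$-value is $P_j$ rounded up to the next binomial tail probability. Let $\Omega$ be their non-increasing confidence function composed with this rounding, and let $\Psi=1-\Omega$. Rounding can only lower the integral, so their procedure is ours at some level $q'\le q$. (If $\overline\Omega=0$, it rejects nothing.) Another case is $K=m$ with $A^i_{j,k}=0$ for $i\ne k$. The number of groups consulted about a feature may then depend on their answers, which \cite{SQL} excludes.

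The proof uses two lemmas, both proved in the Appendix. Let $\mathcal G$ be generated by all the arrays $A^i$ and by the signs, labels and tie-breakers of the false nulls.

\begin{lemma}\label{lm:uniform}
Given $\mathcal G$, the pairs $(P_j,\zeta_j)$ of the true nulls are i.i.d.\ uniform on $[0,1]^2$.
\end{lemma}

\begin{lemma}\label{lm:mart}
Let $(a_l,b_l)_{l\le N}$ be i.i.d.\ in $[0,1]^2$ with $\E b_1>0$. Let $\mathcal F_n$ be generated by the multiset of the first $n$ pairs and by the pairs with index above $n$. Then
\[
Z(n)=\frac{\sum_{l\le n}a_l}{1+\sum_{l\le n}b_l}
\]
is a supermartingale for $\mathcal F_n$ as $n$ decreases from $N$ to $0$, and $\E Z(N)\le\E a_1/\E b_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
We follow the stopping argument of \cite{BC,SQL}. Condition on $\mathcal G$. This fixes $\rho$ and the values $\Omega_j,\Psi_j$ of the false nulls. By Lemma~\ref{lm:uniform}, we may apply Lemma~\ref{lm:mart} to the pairs $(\Omega_j,\Psi_j)$ of the true nulls, listed in the order $\rho$. Let $\widehat n$ be the number of true nulls among the first $\widehat k$ features. The event $\{\widehat n\ge n\}$ depends only on partial sums that include the first $n$ true nulls, so $\widehat n$ is a backward stopping time. If $\widehat k\ge1$, then
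\[
w\fdp\le Z(\widehat n)\,\frac{1+\sum_{l\le\widehat k}\Psi_{\rho(l)}}{\sum_{l\le\widehat k}\Omega_{\rho(l)}}\le\frac{q\,\overline\Psi}{\overline\Omega}\,Z(\widehat n).
\]
If $\widehat k=0$, then $w\fdp=0$. Optional stopping gives $\E(Z(\widehat n)\mid\mathcal G)\le\overline\Omega/\overline\Psi$.
\end{proof}

\subsection{Controlling the Message Length}

Theorem~\ref{thm:fdr} applies at any rate of $b>0$ bits per feature, including $b<1$. Rescale $\bm T^i$ to have norm $\sqrt p$, which uses only the magnitudes, and take one view \eqref{eq:views} with $u_1=u=4^b-1$. Since
\[
\KL\big(\N(u\bm T^i,u\bm I)\,\big\|\,\N(\bm0,u(1+u)\bm I)\big)=\frac p2\log(1+u)=bp\log2,
\]
each group sends at most $bp+O(\log(2+bp))$ bits in expectation, whatever its data. A hard cap can be added to any of our protocols by rejecting nothing when the cap is reached. This can only lower the $w\fdp$.

\section{Communication Complexity}\label{sec:comm}

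We now ask how much power a budget can buy. Let the designs have orthonormal columns, let $\sigma_i=1$, and let
\begin{equation}\label{eq:regime}
\beta^i_j=\mu\theta_j,\qquad p,m\to\infty,\qquad m\mu^2\to\gamma\in(0,\infty],\qquad \mu^2\log m\to0.
\end{equation}
Here $\mu>0$, and the $\theta_j$ are i.i.d., independent of the errors, from a fixed distribution $G$ with finite variance and $\pi_0=G(\{0\})\in(0,1)$. No single group can detect an effect, and $\gamma$ is the signal-to-noise ratio of the pooled data. The example of \cite{SQL} has $G$ uniform on $\{0,1\}$, $\mu^2=(\log p)/m$ and $\log p=O(m^{0.99})$, so it satisfies \eqref{eq:regime} with $\gamma=\infty$.

A \emph{protocol} writes bits on a public blackboard. The earlier bits and public randomness determine whether it halts and, if not, which group writes next. That group may use its own data and private randomness. The center decides from the final transcript and randomness independent of the data. The \emph{cost} is the expected number of bits written. A protocol is \emph{one-shot} if each group sends one prefix-free message that does not depend on the other messages. Protocols may be designed with knowledge of $G$ and $\mu$. We measure budgets on the scale
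\[
\mathsf B(r)=\frac{r\,p}{\mu^2\log2}\ \text{ bits}.
\]

The limit is described by a problem with a single hypothesis. Under a law $\Q$, let $\theta\sim G$, a standard Brownian motion $B$ and a uniform label $\zeta$ be independent, and put $Y_t=\theta t+B_t$. Write $\Q_a$ for the law given $\theta=a$. A \emph{test} is a stopping time $\tau<\gamma$ for the filtration generated by $\zeta$ and $Y$, together with a decision $\delta\in\{0,1\}$ that is measurable at time $\tau$. It is a \emph{fixed-time} test if $\tau$ is a function of $\zeta$. Observing up to time $t$ costs
\[
c_\gamma(t)=-\frac\gamma2\log\Big(1-\frac t\gamma\Big)\quad(\gamma<\infty),\qquad c_\infty(t)=\frac t2.
\]

\begin{definition}
Let $\Pi_\gamma(q,r)$ be the supremum of $\Q(\delta=1\mid\theta\ne0)$ over all tests with
\begin{equation}\label{eq:constraints}
\Q(\delta=1,\theta=0)\le q\,\Q(\delta=1),\qquad \E\,c_\gamma(\tau)\le r.
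\end{equation}
Let $\Pi^{\rm fix}_\gamma(q,r)$ be the same supremum over fixed-time tests.
\end{definition}

\begin{theorem}\label{thm:opt}
Fix $q\in(0,1)$ and $r>0$, and consider the setting \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Every sequence of protocols with cost at most $(1+o(1))\mathsf B(r)$ and
\begin{equation}\label{eq:mfdr}
\E V\le q\,\E R+o(p)
\end{equation}
has power at most $\Pi_\gamma(q,r)+o(1)$.
\item[(b)] There are protocols with cost at most $\mathsf B(r)$, with $\fdp\le q+o_\P(1)$, and with power tending to $\Pi_\gamma(q,r)$. Each of them has $\fdr\le q$ in every instance of \eqref{eq:model} with the same $m$ and $p$. If $G$ is supported on $[0,\infty)$, they are instances of Algorithms~\ref{alg:collect} and~\ref{alg:filter}.
\item[(c)] Both statements hold for one-shot protocols with $\Pi^{\rm fix}_\gamma$ in place of $\Pi_\gamma$.
\end{enumerate}
\end{theorem}

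Condition \eqref{eq:mfdr} is asymptotic control of the marginal FDR. It holds whenever $w\fdp\le q+o_\P(1)$. It also holds whenever $w\fdr\le q$ and $R-\E R=o_\P(p)$. It excludes gambles such as rejecting everything with probability $q$, which has $\fdr\le q$ and power $q$ without using any data. The same distinction arises without communication constraints \cite{NW}.

The theorem follows from two propositions that translate between protocols and tests. Their proofs are in the Appendix.

\begin{proposition}\label{prop:lower}
For every sequence of protocols with cost at most $(1+o(1))\mathsf B(r)$, there is a sequence of tests with $\E\,c_\gamma(\tau)\le r+o(1)$ and
\[
\Q(\delta=1,\theta=0)=\E V/p+o(1),\qquad \Q(\delta=1)=\E R/p+o(1).
\]
If the protocols are one-shot, the tests can be taken to be fixed-time.
\end{proposition}

\begin{proposition}\label{prop:upper}
Let a test satisfy both inequalities in \eqref{eq:constraints} strictly, and let $\epsilon>0$. For all large $p$ there is a protocol with $\fdr\le q$ in every instance of \eqref{eq:model} such that, in the setting \eqref{eq:regime}, the cost is at most $\mathsf B(r)$, the FDP converges in probability to a number below $q$, and the limiting power is at least $\Q(\delta=1\mid\theta\ne0)-\epsilon$. The protocol is one-shot if the test is fixed-time. It is an instance of Algorithms~\ref{alg:collect} and~\ref{alg:filter} if $G$ is supported on $[0,\infty)$.
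\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Choose $t_0>0$ with $c_\gamma(t_0)<r$, and consider the fixed-time test that rejects when $|Y_{t_0}|>y$. For each $a\ne0$, the ratio $\Q_a(|Y_{t_0}|>y)/\Q_0(|Y_{t_0}|>y)$ tends to infinity with $y$. By Fatou's lemma, this test satisfies \eqref{eq:constraints} strictly for a large $y$. Call it the reference test. Using the label, we can mix any test with the reference test, giving the latter probability $\eta>0$. The power and both sides of each constraint are linear under mixing, and mixing preserves the fixed-time property.

For (a), Proposition~\ref{prop:lower} gives tests that satisfy \eqref{eq:constraints} up to $o(1)$. After mixing they satisfy it exactly for large $p$. The number of false nulls is $(1-\pi_0+o_\P(1))p$, so the protocol and the unmixed test have the same power up to $o(1)$. This power is therefore at most $\Pi_\gamma(q,r)/(1-\eta)+o(1)$, and $\eta$ is arbitrary.

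For (b), mixing shows that $\Pi_\gamma(q,r)$ is also the supremum over tests that satisfy \eqref{eq:constraints} strictly. Apply Proposition~\ref{prop:upper} to a maximizing sequence with $\epsilon\to0$, and pass to a diagonal sequence of protocols, rejecting nothing for small $p$. By (a), the power converges to $\Pi_\gamma(q,r)$. The same arguments with fixed-time tests give (c).
\end{proof}

The theorem also brackets the optimum for other designs. Suppose all eigenvalues of all $(\X^i)^\top\X^i$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Taking $s_j=2\lambda_-$ in \eqref{eq:linear} produces an observation $\N(\sqrt{\lambda_-}\bm\beta^i,\bm I)$. Conversely, the least-squares estimate, which is sufficient, can be simulated from $\N(\sqrt{\lambda_+}\bm\beta^i,\bm I)$ by rescaling and adding noise. The optimal limiting power thus lies between $\Pi_{\lambda_-\gamma}(q,\lambda_-r)$ and $\Pi_{\lambda_+\gamma}(q,\lambda_+r)$.

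\section{Explicit Trade-offs}

\subsection{Power at a Fixed Bit Rate}

If $\gamma<\infty$, a rate of $b$ bits per feature and group corresponds to $r=\gamma b\log2$. This is exactly the cost of the constant time $\tau=\gamma(1-4^{-b})$. A one-shot protocol that spends its bits evenly therefore attains the optimal power of a centralized analysis of a fraction $1-4^{-b}$ of the groups. At $b=1$ the fraction is $3/4$. For comparison, the signs in the example of \cite{SQL} are those of $\N(\beta_j,2)$ variables. They have mean $(1+o(1))\beta_j/\sqrt\pi$, so their count retains a fraction $1/\pi\approx0.32$ of the signal-to-noise ratio. By Theorem~\ref{thm:opt}, the only further gains come from spending unequally on the features, at random or in response to the evidence.

\subsection{Comparison of One-Shot and Interactive Protocols}

For a two-point prior and $\gamma=\infty$, the limit problem is solved by Wald's test \cite{Wald}. Write $\kl(x,y)$ for the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$.

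\begin{corollary}\label{cor}
Let $\gamma=\infty$, let $G$ put mass $\varepsilon$ at $1$ and $1-\varepsilon$ at $0$, and let $q<1-\varepsilon$. For $\varphi\in(0,1)$, put $\alpha=\varepsilon q\varphi/((1-\varepsilon)(1-q))$. The least $r$ with $\Pi_\infty(q,r)\ge\varphi$ is
\[
r^\star=(1-\varepsilon)\kl(\alpha,\varphi)+\varepsilon\kl(\varphi,\alpha).
\]
As $\varepsilon\to0$ with $q$ and $\varphi$ fixed, $r^\star\to\log\frac1{1-\varphi}$, whereas
\[
\inf\{r:\Pi^{\rm fix}_\infty(q,r)\ge\varphi\}=(\varphi+o(1))\log(1/\varepsilon).
\]
\end{corollary}

The last statement is a counterpart, with exact constants, of the logarithmic separation in \cite{ACST}. In the example of \cite{SQL} we have $\varepsilon=1/2$. For $q<1/2$, the least number of bits that gives limiting power $\varphi$ under \eqref{eq:mfdr} is then
\[
(1+o(1))\,\frac{\varphi(1-2q)}{2(1-q)}\,\log_2\!\Big(\frac{1-q-q\varphi}{q(1-\varphi)}\Big)\cdot\frac{mp}{\log p}.
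\]
At $q=0.2$ and $\varphi=0.9$ this is about $1.67\,mp/\log p$. Moreover, $\Pi^{\rm fix}_\infty(q,r)\to1$ as $r\to\infty$ for each $q$. Hence vanishing FDP together with power tending to one is achievable if and only if the budget divided by $mp/\log p$ tends to infinity, and one shot then suffices. This closes the gap between $mp/\log^{2.1}p$ and $mp$ left in \cite{SQL}.

\section{Discussion}

Knockoff aggregation keeps its finite-sample guarantee under compression and feedback, and with these two additions it reaches the best limiting power for each budget. Several questions remain. The exact optimum is proved only for orthonormal designs, weak local effects and a fixed proportion of true nulls. The upper bound on power assumes \eqref{eq:mfdr}, and we have not computed how much a protocol can gain by gambling on its FDP. The optimal protocols are tuned to $G$ and $\mu$; wrong tuning affects their power and cost but not their validity. Finally, our results concern bits and not computation. The encoder in Lemma~\ref{lm:sim} can take time exponential in the message length, and an efficient replacement would be useful.

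\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:uniform}]
By Lemma~\ref{lm:signs}, given $\mathcal G$, the sign vectors $\bm\chi_j=(\chi^1_j,\ldots,\chi^m_j)$, the labels and the tie-breakers of the true nulls are all independent and uniform. Each $P_j$ is a function of $\mathcal G$ and its own triple $(\bm\chi_j,\zeta_j,\upsilon_j)$, which gives independence. Given $\mathcal G$ and $\zeta_j$, there is a fixed map $F$ with $O_j(\bm g)=F(\bm g\bm\chi_j)$, the product being coordinatewise. As $\bm g$ ranges over the cube, so does $\bm g\bm\chi_j$. Thus \eqref{eq:pvalue} is the randomized probability integral transform of $F(\bm\chi_j)$, and it is uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:mart}]
Let $x=\sum_{l\le n}a_l$ and $y=\sum_{l\le n}b_l$. Since $1+y-b_l\ge y$,
\begin{equation}\label{eq:sumone}
\sum_{l\le n}\frac{b_l}{1+y-b_l}\le1.
\end{equation}
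By exchangeability, $\E(Z(n-1)\mid\mathcal F_n)=n^{-1}\sum_{l\le n}(x-a_l)/(1+y-b_l)$. Hence
\[
n(1+y)\big[\E(Z(n-1)\mid\mathcal F_n)-Z(n)\big]=\sum_{l\le n}\frac{(x-a_l)b_l}{1+y-b_l}-x\le0.
\]
Now take $n=N$. The sum $y-b_l$ is independent of $(a_l,b_l)$, so by \eqref{eq:sumone},
\[
\E Z(N)\le\sum_l\E\frac{a_l}{1+y-b_l}=\frac{\E a_1}{\E b_1}\sum_l\E\frac{b_l}{1+y-b_l}\le\frac{\E a_1}{\E b_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Step 1 is the direct-sum reduction of \cite{GMN}. The truncation and the use of a transportation inequality in Step 2 follow \cite{BGMNW}.

\medskip\noindent\emph{Step 1: reduction to one feature.}
The data of group $i$ consist of $\bm T^i\sim\N(\mu\bm\theta,\bm I)$ and a residual independent of $(\bm\theta,\bm T^i)$. Let $\mathcal S$ collect these residuals and all public and private randomness. Rejecting $j$ with probability $\omega_j$, we may assume that the decisions $\delta_j$ lie in $\{0,1\}$ and are functions of $\mathcal S$ and the transcript $M$. We may also assume that, for each $p$, the length of $M$ is bounded. Indeed, cutting off the protocol (or each one-shot message) at a large enough length does not raise the cost, and changes the decisions with probability $o(1)$.

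Let $J$ be uniform on $\{1,\ldots,p\}$ and independent of everything else. Put $\xi_i=T^i_J$ and $\zeta=(J,\bm\theta_{-J},\mathcal S)$, so that $\zeta$ is independent of $(\theta_J,\bm\xi)$. Let $\P_a$ be the law given $\theta_J=a$. Let $I_a$ be $\mu^2$ times the mutual information $I(\bm\xi;M\mid\zeta)$ under $\P_a$. The $p$ vectors $(T^i_j)_{i\le m}$ are independent given $(\bm\theta,\mathcal S)$, so their informations with $M$ sum to at most the conditional entropy of $M$. By the source coding bound,
\begin{equation}\label{eq:budget}
\int I_a\,G(da)\le\frac{\mu^2}{p}H(M\mid\bm\theta,\mathcal S)\le r+o(1).
\end{equation}
Fix $C>2r/\pi_0$ and let $\mathcal A=\{a:|a|\le C,\ I_a\le C\}$. Then $0\in\mathcal A$ for large $p$, and $G(\mathcal A^c)\le G(|a|>C)+r/C+o(1)$. The estimates in Steps 2--5 are uniform over $a\in\mathcal A$.

\medskip\noindent\emph{Step 2: truncation.}
Let $h=2\sqrt{\log m}$, so that $\mu h\to0$. The event $\mathcal E=\{\max_i|\xi_i|\le h\}$ has $\P_a(\mathcal E)\to1$. Let $\widetilde\P_a=\P_a(\cdot\mid\mathcal E)$. Under this law the $\xi_i$ are i.i.d.\ from $\nu_a$, the law $\N(a\mu,1)$ conditioned on $[-h,h]$. Uniformly on this interval, $d\nu_a/d\nu_0=1+o(1)$.

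Given $\zeta$ and $\bm\xi$, the data of different groups are independent. The probability of a partial transcript therefore factors as $\prod_ig_i(\xi_i)$. The functions $g_i$ depend on $\zeta$ and the partial transcript but not on $a$, and appending a bit changes only the factor of its author. So, given $\zeta$ and the partial transcript, the $\xi_i$ are independent under $\widetilde\P_a$, with laws $\nu_{a,i}\propto g_i\nu_a$. For the final transcript define
\[
H_a=\mu^2\sum_i\KL(\nu_{a,i}\|\nu_a).
\]
Its mean under $\widetilde\P_a$ is $\mu^2$ times $I(\bm\xi;M\mid\zeta)$ computed under $\widetilde\P_a$. Since $\mathcal E$ is determined by $\bm\xi$, the chain rule gives $\widetilde\E_aH_a\le I_a/\P_a(\mathcal E)$. Next, as in \cite{HS}, write
\[
\KL(\nu_{a,i}\|\nu_a)=\frac{1}{\int g_i\,d\nu_a}\,\inf_{u>0}\int\big(g_i\log(g_i/u)-g_i+u\big)\,d\nu_a.
\]
The integrands are nonnegative, so $H_0\le(1+o(1))H_a$ pointwise. Thus
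\begin{equation}\label{eq:H}
\widetilde\E_aH_0\le I_a+o(1)=O(1).
\end{equation}
Finally, the increasing map that carries $\N(0,1)$ to $\nu_0$ moves each point toward the origin, and so has derivative at most one. Gaussian concentration and the dual formula for relative entropy \cite{BG} give, for Lipschitz $f$ on $[-h,h]$,
\begin{equation}\label{eq:T1}
\Big(\int f\,d\nu_{0,i}-\int f\,d\nu_0\Big)^2\le2\operatorname{Lip}(f)^2\,\KL(\nu_{0,i}\|\nu_0).
\end{equation}

\medskip\noindent\emph{Step 3: the likelihood ratio of the transcript.}
Let $x_i\in[-h,h]$ be the mean of $\nu_{0,i}$, and put
\[
N=\mu\sum_ix_i,\qquad S=\mu^2\sum_ix_i^2.
\]
By \eqref{eq:T1}, $S\le2H_0$, so $\widetilde\E_0S=O(1)$. The likelihood ratio of $(\zeta,M)$ under $\widetilde\P_a$ against $\widetilde\P_0$ is $L_a=\prod_i\ell_i$, where
\[
\ell_i=\frac{\int g_i\,d\nu_a}{\int g_i\,d\nu_0}=1+a\mu x_i+e_i,\qquad e_i=\int f\,d\nu_{0,i},\qquad f(x)=\frac{d\nu_a}{d\nu_0}(x)-1-a\mu x.
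\]
We have $\int f\,d\nu_0=0$ and $f'=a\mu(d\nu_a/d\nu_0-1)=o(\mu)$. By \eqref{eq:T1}, $\sum_ie_i^2\le o(1)H_0$. Conditional independence gives $\widetilde\E_0e_ie_{i'}=\widetilde\E_0f(\xi_i)f(\xi_{i'})=0$ for $i\ne i'$, so $\widetilde\E_0(\sum_ie_i)^2\to0$. Since $\max_i|\ell_i-1|=o(1)$, expanding the logarithm yields
\begin{equation}\label{eq:LAN}
\log L_a=aN-a^2S/2+o_\P(1)\quad\text{under }\widetilde\P_0.
\end{equation}
Also $1/\ell_i=\int(d\nu_0/d\nu_a)\,d\nu_{a,i}$ has mean one under $\widetilde\P_a$, and $\log\ell\le1-1/\ell+(\ell-1)^2$ for $\ell$ near one. Therefore
\[
\widetilde\E_0L_a\log L_a=\widetilde\E_a\log L_a\le\widetilde\E_a\sum_i(\ell_i-1)^2\le(4C^2+o(1))\,\widetilde\E_aH_0=O(1).
\]
Hence the $L_a$ are uniformly integrable under $\widetilde\P_0$.

\medskip\noindent\emph{Step 4: the price of $S$.}
We claim that for each fixed $t_*<\gamma$,
\begin{equation}\label{eq:price}
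H_0\ge c_\gamma(S\wedge t_*)-o_\P(1)\quad\text{under }\widetilde\P_0.
\end{equation}
For $\gamma=\infty$ this follows from $S\le2H_0$. For $\gamma<\infty$, let $v_i$ be the second moment of $\nu_{0,i}$. On $[-h,h]$ the density of $\nu_0$ is $1+o(1)$ times the standard normal density. The normal law maximizes entropy for a given variance, so
\[
\KL(\nu_{0,i}\|\nu_0)\ge\tfrac12\big(v_i-1-\log(v_i-x_i^2)\big)-o(1).
\]
With $\bar v=m^{-1}\sum_iv_i$, Jensen's inequality and monotonicity in $S$ give
\[
H_0\ge\frac{m\mu^2}{2}\Big[\bar v-1-\log\Big(\bar v-\frac{S\wedge t_*}{m\mu^2}\Big)\Big]-o(1).
\]
Now $\bar v$ is a conditional expectation of $m^{-1}\sum_i\xi_i^2$, so it tends to one in $L^1$. This proves \eqref{eq:price}.

\medskip\noindent\emph{Step 5: simulation by Brownian motion.}
Define $N$ and $S$ for partial transcripts by the same formulas. Under $\widetilde\P_0$, given $\zeta$, the process $N$ is a martingale started at zero. Each bit changes only one $x_i$, so the increments satisfy $|\Delta N|\le2\mu h$.

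We build a test by the Skorokhod embedding of this martingale. Use the label of the test to generate $\zeta$ and a supply of independent coins, and produce a transcript bit by bit. Given the bits so far, $\Delta N$ has mean zero and is determined by the next bit. If it takes two values of opposite signs, observe $Y$ until its new increment first equals one of them, and write the corresponding bit. Otherwise $\Delta N=0$ almost surely, and we draw the bit from its conditional $\widetilde\P_0$-law using a coin. Let $\tau$ be the total observation time, and let $\delta$ be the decision $\delta_J$ for the resulting transcript. The time $\tau$ is a finite sum of exit times from bounded intervals, so it is finite under every $\Q_a$. Moreover $Y_\tau=N$. A mean-zero law on two given points is unique, so under $\Q_0$ the pair $(\zeta,M)$ has its $\widetilde\P_0$-law.

Under $\Q_0$, the standard exit-time estimates \cite{Dur} give, conditionally on the past,
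\[
\E\,\Delta\tau=\E(\Delta N)^2,\qquad\E(\Delta\tau)^2\le4\,\E(\Delta N)^4.
\]
If group $i$ writes the bit and $x_i$ is its current mean, then $\Delta S=(\Delta N)^2+2\mu x_i\Delta N$. So the variables $\Delta\tau-\Delta S$ are martingale differences, with conditional second moments at most a constant times $(\mu h)^2\,\E(\Delta N)^2=(\mu h)^2\,\E\,\Delta S$. Summing over the bits,
\begin{equation}\label{eq:clock}
\E_{\Q_0}(\tau-S)^2=O\big((\mu h)^2\,\widetilde\E_0S\big)\to0.
\end{equation}

The likelihood ratio of $\Q_a$ against $\Q_0$ at time $\tau$ is $L_a'=\exp(aN-a^2\tau/2)$. By \eqref{eq:LAN} and \eqref{eq:clock}, $L_a-L_a'\to0$ in $\Q_0$-probability. Uniform integrability gives $\E_{\Q_0}(L_a-L_a')_+\to0$. Both ratios have mean one, so
\[
\E_{\Q_0}|L_a-L_a'|\to0.
\]
This has two consequences. First, the laws of $(\zeta,M)$ under $\Q_a$, $\widetilde\P_a$ and $\P_a$ differ by $o(1)$ in total variation. Second, up to time $\tau$, the law $\Q_a$ is contiguous to $\Q_0$. Hence \eqref{eq:price} and $\tau-S=o_\P(1)$ hold under $\Q_a$ too. With \eqref{eq:H} we get
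\begin{equation}\label{eq:costa}
\E_{\Q_a}c_\gamma(\tau\wedge t_*)\le\E_{\Q_a}\big[H_0\wedge c_\gamma(t_*)\big]+o(1)\le\widetilde\E_aH_0+o(1)\le I_a+o(1).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
The pair $(\tau,\delta)$ does not depend on $C$. Integrate over $a$, bounding the cost by $c_\gamma(t_*)$ on $\mathcal A^c$. Let $p\to\infty$ and then $C\to\infty$. We find that the laws of $(\theta,\delta)$ and $(\theta_J,\delta_J)$ differ by $o(1)$ in total variation. By \eqref{eq:budget} and \eqref{eq:costa}, also $\limsup\E\,c_\gamma(\tau\wedge t_*)\le r$. In particular, $\Q(\tau>t_*)\le r/c_\gamma(t_*)+o(1)$. Since $c_\gamma(t_*)\to\infty$ as $t_*\uparrow\gamma$, the tests $(\tau\wedge t_*,\ \delta\bm1_{\tau\le t_*})$ have the stated properties when $t_*\uparrow\gamma$ slowly enough.

For a one-shot protocol, $x_i$ is a function of $\zeta$ and the $i$th message. The $x_i$ are thus independent given $\zeta$ under $\widetilde\P_0$. With $s(\zeta)=\widetilde\E_0(S\mid\zeta)$,
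\[
\widetilde\E_0(S-s(\zeta))^2\le\mu^4\sum_i\widetilde\E_0x_i^4\le(\mu h)^2\,\widetilde\E_0S\to0.
\]
By \eqref{eq:clock} and contiguity, there are $\eta_p\to0$ with $\Q(|\tau-s(\zeta)|>\eta_p)\to0$. Use the fixed time $\tau'=(s(\zeta)+\eta_p)\wedge t_*$ and the decision $\delta\bm1_{\tau\le\tau'}$. For fixed $t_*$, the cost and the rejection probabilities of this test differ by $o(1)$ from those of $(\tau\wedge t_*,\ \delta\bm1_{\tau\le t_*})$. Let $t_*\uparrow\gamma$ slowly as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: simplifying the test.}
Each of the following changes can be made to alter the rejection probabilities, and raise the cost, by an arbitrarily small amount. We can therefore keep \eqref{eq:constraints} strict and lose at most $\epsilon$ in power.

First, accept if the test has not stopped by a time close to $\gamma$ (a large time if $\gamma=\infty$). Round the stopping time up to a fine grid $0<t_1<\cdots<t_K<\gamma$. The Brownian bridges between grid points are independent of $(\theta,Y_{t_1},\ldots,Y_{t_K})$, so they can be generated from the label. The action at $t_k$ (reject, accept or continue) is then a function of $(Y_{t_1},\ldots,Y_{t_k},\zeta)$.

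Second, approximate the regions for these actions by finite unions of boxes. For a fixed-time test, keep the stopping time a function of $\zeta$ alone.

Third, for a large $y$, make the test accept whenever $Y_{t_1}<-y$. A general test does so at once. A fixed-time test does so at its scheduled time.

Last, if $\gamma=\infty$, choose a finite $\gamma'>t_K$ with $\E\,c_{\gamma'}(\tau)<r$ and use only $\lfloor\gamma'/\mu^2\rfloor$ groups. We may thus assume $\gamma<\infty$.

\medskip\noindent\emph{Step 2: the protocol and its cost.}
Use the views \eqref{eq:views} with $u_k/(1+u_k)=t_k/(m\mu^2)$, and put
\[
x^i_{j,k}=\frac{U^i_{j,k}}{1+u_k},\qquad Y_{j,k}=\mu\sum_ix^i_{j,k}.
\]
Given $\theta_j$, the vector $(Y_{j,k})_k$ is Gaussian with means $\theta_jt_k$. For $k\le l$ its covariances are
\[
m\mu^2\frac{u_ku_l+u_k}{(1+u_k)(1+u_l)}=t_k.
\]
So it has exactly the law of $(Y_{t_k})_k$. Run the simplified test on it with label $\zeta_j$. The score is $0$ for continuing and $1$ for rejecting. For accepting, it is $-2$ if $Y_{j,1}<-y$ and $-1$ otherwise.

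Put $u_0=0$, $x^i_{j,0}=0$, $\Delta=u_k-u_{k-1}$ and $\varrho=(1+u_k)/(1+u_{k-1})$. In round $k$, group $i$ must deliver independent increments with laws $\N(\Delta T^i_j,\Delta)$, one for each active $j$. It sends them jointly by Lemma~\ref{lm:sim}, taking as reference the product of the laws $\N(\Delta x^i_{j,k-1},\Delta\varrho)$. The divergence in coordinate $j$ is
\[
\frac12\Big[\log\varrho-1+\frac{1+\Delta\,(T^i_j-x^i_{j,k-1})^2}{\varrho}\Big].
\]
Given $\theta_j$, $\zeta_j$ and all earlier views of feature $j$, the difference $T^i_j-x^i_{j,k-1}$ is normal with mean $\mu\theta_j/(1+u_{k-1})$ and variance $1/(1+u_{k-1})$. The conditional mean of the divergence is therefore at most $\frac12\log\varrho+\frac12\mu^2\theta_j^2$. The logarithms telescope over the active rounds, and
\[
\frac m2\log(1+u_{\kappa_j})=\mu^{-2}c_{m\mu^2}(t_{\kappa_j}).
\]
Summing over groups and features, the expected total divergence is at most $p\mu^{-2}(\E\,c_\gamma(\tau)+o(1))$. By Jensen's inequality, the overhead in Lemma~\ref{lm:sim} is $O(\log p)$ for each of the $mK$ messages, which is $o(p/\mu^2)$ in all. The active sets can be read off the blackboard. So the cost is at most $\mathsf B(r)$ for large $p$. For a fixed-time test the active sets depend only on the labels, and the protocol is one-shot.

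\medskip\noindent\emph{Step 3: the $p$-values reproduce the test.}
Let $\alpha(\zeta)=\Q_0(\delta=1\mid\zeta)$, $\alpha=\Q_0(\delta=1)$ and $\lambda=\Q_0(Y_{t_1}<-y)$. Strictness in \eqref{eq:constraints} gives $\Q(\delta=1)>0$. The laws $\Q_a$ are equivalent up to time $t_K$, so $\alpha>0$. Take
\[
\Omega(P,\zeta)=\bm1_{P\le\alpha(\zeta)},\qquad\Psi(P,\zeta)=\bm1_{P>1-\lambda},
\]
so that $\overline\Omega=\alpha$ and $\overline\Psi=\lambda$. Let $\widehat\alpha_j$ and $\widehat\lambda_j$ be the fractions of sign vectors $\bm g$ that give final score $1$ and $-2$, respectively. These outcomes are at the top and the bottom of the ordering. So, almost surely, $D_j=1$ if and only if $P_j\le\widehat\alpha_j$, and $D_j=-2$ if and only if $P_j>1-\widehat\lambda_j$.

Suppose $\theta_j=0$. Then $\mu^2\sum_ix^i_{j,k}x^i_{j,l}\to t_k\wedge t_l$ and $\max_{i,k}\mu|x^i_{j,k}|\to0$ in probability. For uniform $\bm g$, the Lindeberg theorem shows that the law of $(\mu\sum_ig_ix^i_{j,k})_k$ given the views converges weakly, in probability, to that of $(B_{t_k})_k$. For each label the regions of the test have boundaries of measure zero. Hence $\widehat\alpha_j-\alpha(\zeta_j)\to0$ and $\widehat\lambda_j\to\lambda$ in probability. Since $P_j$ is uniform given $\zeta_j$,
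\begin{equation}\label{eq:agree}
\P\big(\Omega_j\ne\bm1_{D_j=1}\ \text{ or }\ \Psi_j\ne\bm1_{D_j=-2}\big)\to0.
\end{equation}
The likelihood ratio of $\theta_j=a$ against $\theta_j=0$ has second moment $e^{a^2m\mu^2}=O(1)$. So \eqref{eq:agree} holds given $\theta_j=a$ for each $a$, and hence unconditionally.

The features are i.i.d. By the law of large numbers, in probability,
\[
\frac1p\sum_j\Omega_j\to\Q(\delta=1),\qquad\frac1p\sum_{j:\theta_j=0}\Omega_j\to\pi_0\alpha,\qquad\frac1p\sum_j\Psi_j\to\Q(Y_{t_1}<-y).
\]
Thus the set $\widehat S=\{j:\Omega_j=1\}$ has the required FDP and power. It remains to give a rule with $\fdr\le q$ in every instance of \eqref{eq:model} that returns $\widehat S$ with probability tending to one under \eqref{eq:regime}.

\medskip\noindent\emph{Step 4: nonnegative effects.}
Let $G$ be supported on $[0,\infty)$. For $a>0$, the ratio $\Q_a(Y_{t_1}<-y)/\lambda$ is at most one and tends to zero as $y\to\infty$. So $\Q(Y_{t_1}<-y)/\lambda\to\pi_0$. The effect of the third change in Step 1 also vanishes as $y\to\infty$. For a large $y$ we therefore have
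\[
\alpha\,\Q(Y_{t_1}<-y)<q\lambda\,\Q(\delta=1).
\]
Algorithm~\ref{alg:filter} then has $\widehat k=p$ with probability tending to one, for any $\Gamma$. It controls the FDR by Theorem~\ref{thm:fdr}.

\medskip\noindent\emph{Step 5: general effects.}
Large $p$-values may no longer identify $\pi_0$, and we use instead a Fourier estimator of the kind studied in \cite{Jin}. Choose $\eta>0$ such that $\bar\pi=\pi_0+4\eta$ satisfies $\bar\pi\alpha<q\,\Q(\delta=1)$. Let
\[
F(x)=\int_{-1}^1(1-|s|)\cos(sx)\,ds.
\]
This is the Fej\'er kernel: it is nonnegative, equals one at zero, and vanishes at infinity. Choose $\Lambda$ with $\E F(\Lambda\theta t_1)\le\pi_0+\eta$, and define the bounded function
\[
f(x)=\int_{-1}^1(1-|s|)\cos(\Lambda sx)\,e^{\Lambda^2s^2t_1/2}\,ds.
\]
Consider any instance of \eqref{eq:model}, and put $\bar\sigma^2=m^{-1}\sum_i\sigma_i^2$. The $Y_{j,1}$ are independent normal variables, with mean zero for the true nulls and common variance $v=t_1(1+u_1\bar\sigma^2)/(1+u_1)$. If $Y_{j,1}$ has mean $z$, then
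\[
\E f(Y_{j,1})=\int_{-1}^1(1-|s|)\cos(\Lambda sz)\,e^{\Lambda^2s^2(t_1-v)/2}\,ds.
\]
This equals $F(\Lambda z)$ when $\bar\sigma^2=1$. Choose $\eta'\in(0,1/4)$ so that it is within $\eta$ of $F(\Lambda z)$ for all $z$ whenever $|\bar\sigma^2-1|\le2\eta'$.

Each group also sends its least-squares residual variance, rounded to a multiple of $\eta'/4$. Under \eqref{eq:regime} this takes $O(1)$ bits per group in expectation, which is negligible. Let $\widehat\sigma^2$ be the average of these reports. Before rounding, the average has mean $\bar\sigma^2$ and variance at most $2\bar\sigma^4/p$, because $n_i-p\ge p$. The center returns $\widehat S$ if
\[
|\widehat S|\ge\bar\pi\alpha p/q,\qquad\frac1p\sum_jf(Y_{j,1})\le\pi_0+2\eta,\qquad|\widehat\sigma^2-1|\le\eta',
\]
and rejects nothing otherwise. Under \eqref{eq:regime}, all three checks pass with probability tending to one.

In an arbitrary instance there are three cases. If the fraction of true nulls is at most $\bar\pi$, then $\E V\le\bar\pi\alpha p$ by Lemma~\ref{lm:uniform}, and the first check gives $\fdr\le q$. If $|\bar\sigma^2-1|>2\eta'$, the third check passes with probability $O(1/p)$ by Chebyshev's inequality. In the remaining case, the average in the second check has mean at least $\bar\pi-\eta=\pi_0+3\eta$, so that check passes with probability $O(1/p)$. These constants do not depend on the instance. Hence, for all large $p$, $\fdr\le q$ in every instance.
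\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mathcal R(x,y)=(1-\varepsilon)\kl(x,y)+\varepsilon\kl(y,x)$. Consider a test with finite cost, level $\alpha'$ and power $\varphi'$. By Wald's identity, the two divergences between $\Q_0$ and $\Q_1$ at time $\tau$ are $\E_{\Q_0}\tau/2$ and $\E_{\Q_1}\tau/2$. Data processing gives $\E\tau/2\ge\mathcal R(\alpha',\varphi')$. For $0<\alpha'<\varphi'<1$, equality holds for the test that stops when $Y_t-t/2$ leaves the interval
\[
\Big(\log\frac{1-\varphi'}{1-\alpha'},\ \log\frac{\varphi'}{\alpha'}\Big)
\]
and rejects at the upper end.

The first constraint in \eqref{eq:constraints} reads $\alpha'\le\varrho\varphi'$, where $\varrho=\varepsilon q/((1-\varepsilon)(1-q))<1$. The function $\mathcal R$ is convex, zero on the diagonal and positive elsewhere. So $\mathcal R(\alpha',\varphi')\ge\mathcal R(\varrho\varphi',\varphi')$, and the right side is strictly increasing in $\varphi'$. This gives the formula for $r^\star$. Its limit follows because $\alpha$ is of order $\varepsilon$.

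For fixed-time tests, let $L=\log(1/\varepsilon)$ and fix a small $\eta>0$. A feasible test has level $O(\varepsilon)$. The decision $\delta\bm1_{\tau\le(2-\eta)L}$ uses the path only up to time $(2-\eta)L$, so by the Neyman--Pearson lemma its power is $o(1)$. Since $\tau$ is independent of $\theta$, power $\varphi-o(1)$ requires $\Q(\tau>(2-\eta)L)\ge\varphi-o(1)$. The cost is then at least $(1-\eta/2)(\varphi-o(1))L$.

Conversely, with probability $\varphi+\eta$ observe up to $\tau=(2+\eta)L$ and reject if $Y_\tau/\sqrt\tau>\sqrt{(2+\eta/2)L}$. Otherwise accept at time zero. This test has level $o(\varepsilon)$, power $\varphi+\eta-o(1)$ and cost $(\varphi+\eta)(1+\eta/2)L$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
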